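# Every Decomposable Score Can Need Exponentially More Data Than Dependency Tests to Learn a Minimum-Edge Gaussian I-map

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares two ways of selecting a Gaussian Bayes net: maximizing a decomposable score, and minimizing the number of edges subject to the dependencies found by statistical tests. We consider well-conditioned distributions on $n$ variables whose minimum-edge I-map has bounded in-degree and a constant margin: every inequivalent graph with no more edges misses a partial correlation of constant size. On this class the test-based criterion needs $O(\log n)$ observations. We prove that *every* decomposable score needs $\Omega(n)$ observations in the worst case, even when it is maximized exactly. The local terms of the score may be arbitrary real functions of the data on a node and its parents. The bound is tight up to a factor $\log n$. On some distributions in the class, BIC needs $e^{\Omega(n)}$ observations. The hard distributions can be taken faithful to the target graph, but they are not strongly faithful with any constant bound.

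## 1 Introduction

A Bayes net [13] represents a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each node. The DAG is an I-map of a distribution if all the independencies that it entails are true. We study how much data is needed to find the I-map with the fewest edges when the distribution is Gaussian.

Score-based methods maximize a score over DAGs. The standard scores are *decomposable*: they add one term per node, computed from the data on that node and its parents [6]. Constraint-based methods work from independence tests [16]. Schulte, Frigo and Greiner [15] proposed a hybrid criterion. It first requires the graph to account for the significant dependencies, then minimizes the number of edges, and consults a score only to break ties. Their simulations indicate that this reduces the overfitting of greedy search with the Bayes Information Criterion (BIC).

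**Motivation**

Simulations leave open whether the tests are necessary. A stronger penalty, a different score or a better optimizer might achieve as much. Large-sample theory does not decide the matter, since for a fixed distribution both BIC and the test-based criterion eventually select a minimum-edge I-map [6, 14]. We show that, in the worst case, no decomposable score and no optimizer can replace the tests.

**Overview of the Argument**

We construct a six-variable *switch* with two rival graphs. For *neutral* parameters both graphs are I-maps. For *decisive* parameters only one is. No node together with its parents contains enough variables to test which case holds. We prove that a score which separates the two graphs by an amount $r$ on decisive data must separate them by order $r/m$ on some neutral data, where $m$ is the sample size.

We then connect one decisive switch to $\Theta(n)$ neutral ones. Acyclicity forces every neutral switch to follow a correct decision, while a wrong decision frees them all to fit noise. The wrong decision thus loses about $r$ and gains about $nr/m$.

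Section 2 fixes definitions. Section 3 proves the upper bounds, and Section 4 the lower bounds.

**Contributions**

The table gives worst-case sample sizes for recovering the target up to equivalence. It assumes bounded eigenvalues, in-degree at most 5, and a sufficiently small constant margin.

| Selection criterion | Sufficient | Necessary |
|---|---|---|
| Tests, then fewest edges | $O(\log n)$ | |
| Best decomposable score | $O(n\log n)$ | $\Omega(n)$ |
| BIC | $e^{O(n\log n)}$ | $e^{\Omega(n)}$ |

The main result is the lower bound for all decomposable scores (Theorem 7). The bound for BIC is Theorem 8. The upper bounds use standard arguments.

**Related Work**

*Score-based Methods.* Chickering [6] proves that greedy equivalence search is consistent under faithfulness, and Nandy et al. [12] treat high dimensions under conditions that include strong faithfulness. Recent work stresses the gains from optimizing BIC more thoroughly [11]. Zuk et al. [20] study how the errors of such scores decay for a fixed discrete network.

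Without faithfulness, van de Geer and Bühlmann [19] show under a condition on coefficient sizes that a penalty of order $\log n$ per edge gives an edge count of the right order. Aragam et al. [2] obtain exact recovery of a different target, the minimum-trace DAG, under a gap condition on the score. For chordal undirected models, a logarithmic penalty gives exact recovery [8]. Theorem 8 shows that the corresponding statement fails for minimum-edge DAGs.

*Constraint-based Methods.* The PC algorithm needs logarithmically many observations for bounded degree and a constant strong-faithfulness bound [10]. That assumption is restrictive [18]. Raskutti and Uhler [14] weaken it by minimizing the number of edges, and show that their method agrees with penalized likelihood when the covariance matrix is known. Our margin is a variant of their strong sparsest Markov representation assumption, and Theorem 1 is in the spirit of their consistency result.

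*Hybrid Methods.* Experimental support for combining tests with scores is given in [15, 17]. Brenner and Sontag [5] prove a polynomial sample bound for a score that incorporates tests reaching outside a node's parents. We know of no earlier sample bound that separates a test-based criterion from all decomposable scores.

*Proof Techniques.* Chickering, Heckerman and Meek [7] used components with two rival I-maps, coupled by acyclicity, to prove NP-hardness. We adapt that idea to a statistical bound. Lemma 6 draws on self-correction of functions [4] and on the alternating sums used in multiparty communication [3].

## 2 Basic Definitions

For background see [13, 16]. All distributions are nonsingular Gaussians with mean zero on a set $\mathbf V$ of $n$ variables. We identify a distribution with its covariance matrix $\Sigma$. The data are $m$ independent observations, with second-moment matrix $\hat\Sigma$.

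For a DAG $H$, we write $|H|$ for its number of edges and $pa_H(Y)$ for the parents of $Y$. Two DAGs are **equivalent** if they entail the same independencies. A **collider** is a path $X\to Z\leftarrow Y$.

The **local correlations** of $H$ are the partial correlations $\mathrm{corr}(X,Y\mid pa_H(Y))$, where $X\ne Y$ is neither a parent nor a descendant of $Y$. Let $\mathrm{viol}(H)$ be their largest absolute value, or 0 if there are none. By the local Markov property, $H$ is an I-map of $\Sigma$ exactly when $\mathrm{viol}(H)=0$.

For $0<\tau\le1$, the class $\mathcal C(n,k,\tau)$ consists of the distributions with the following properties.

1. The eigenvalues of $\Sigma$ lie in $[1/2,2]$.
2. $\Sigma$ has an I-map $G$ with in-degree at most $k$.
3. Every DAG $H$ that is not equivalent to $G$ and has $|H|\le|G|$ satisfies $\mathrm{viol}(H)\ge\tau$.

We call $G$ the **target** and $\tau$ the **margin**. Up to equivalence, $G$ is the only minimum-edge I-map.

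A **decomposable score** has the form
$$\mathrm{score}(H)=\sum_{Y\in\mathbf V} f_{Y,\,pa_H(Y)}\big(\text{data columns of } Y \text{ and } pa_H(Y)\big).$$
Each $f_{Y,\mathbf P}$ is an arbitrary real measurable function. It may depend on $n$, $m$, $k$, $\tau$ and the identities of the nodes. Equivalent DAGs need not receive equal scores. The definition covers Bayesian scores with modular priors, nodewise $L_1$-penalized fits, and nodewise cross-validation with fixed folds.

Let $\ell(H)$ be the maximized log-likelihood. A **penalized likelihood** is a score $\ell(H)-\lambda|H|$. Up to an additive constant, BIC is the case $\lambda=\frac12\log m$.

## 3 Criterion Design for I-map Learning

We first analyze the test-based criterion, then determine a sample size at which penalized likelihood also succeeds.

### 3.1 Use of Statistical Tests

The **hybrid criterion** considers the DAGs with in-degree at most $k$ and proceeds as follows.

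1. Discard each DAG that has a sample local correlation exceeding $\tau/2$ in absolute value.
2. Among the remaining DAGs, keep those with the fewest edges.
3. Break ties by any score.

The order of priorities is that of [15]. Our tests condition on parents, whereas theirs are based on Markov blankets and spouses. Only a rejected independence hypothesis can eliminate a graph in step 1. Step 3 plays no part in the following guarantee.

**Theorem 1** *There is a constant $\kappa$, depending only on $k$, such that the following holds for every $\Sigma\in\mathcal C(n,k,\tau)$. If $m\ge\kappa\tau^{-2}\log(n/\delta)$, then with probability at least $1-\delta$ the hybrid criterion returns a DAG equivalent to the target.*

*Proof.* Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_{X,Y}|\hat\Sigma_{XY}-\Sigma_{XY}|=O\Big(\sqrt{\log(n/\delta)/m}\Big).\tag{1}$$
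A partial correlation of order at most $k$ is a smooth function of a principal submatrix of size at most $k+2$. Its derivative is bounded, in terms of $k$, on matrices with eigenvalues in $[1/4,4]$. For large $\kappa$, all these correlations are therefore estimated with error less than $\tau/2$. Then $G$ survives step 1, and every inequivalent DAG with at most $|G|$ edges is discarded. ∎

### 3.2 Analysis of Penalized Likelihood

Let $\mathrm{KL}(H)$ be the least Kullback–Leibler divergence from $\Sigma$ to a Gaussian net with graph $H$. Explicitly,
$$\mathrm{KL}(H)=\tfrac12\sum_Y\log\mathrm{var}(Y\mid pa_H(Y))-\tfrac12\log\det\Sigma .$$
Let $j(H)$ count the nodes whose parent sets differ in $H$ and $G$.

**Lemma 2** *There is a constant $\kappa$, depending only on $k$, with the following property. Let $\Sigma\in\mathcal C(n,k,\tau)$ and $m\ge\kappa n\log n$. With probability at least $1-1/n$, every $H$ with in-degree at most $k$ satisfies*
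$$\ell(H)-\ell(G)\le-\tfrac m2\,\mathrm{KL}(H)+\kappa\, j(H)\log n .$$

*Proof.* Parametrize $H$ by maximum likelihood at the $j=j(H)$ differing nodes, and by the true parameters of $G$ elsewhere. Let $\Theta'$ be the resulting precision matrix, and let $\Theta=\Sigma^{-1}$. Let $\psi\ge\mathrm{KL}(H)$ be the divergence from $\Sigma$ to this net.

In $\ell(H)-\ell(G)$ the terms for the other nodes cancel. Replacing the remaining fitted parameters of $G$ by the true ones can only increase the difference. Hence
$$\ell(H)-\ell(G)\le-m\psi-\tfrac m2\,\mathrm{tr}\big((\hat\Sigma-\Sigma)(\Theta'-\Theta)\big).$$

Let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}\Theta'\Sigma^{1/2}$, and put $z=(\sum_i(\mu_i-1)^2)^{1/2}$. Then $\|\Theta'-\Theta\|_F\le2z$ and
$$\psi=\tfrac12\sum_i(\mu_i-1-\log\mu_i)\ge\tfrac18\min(z^2,z).$$
The matrix $\Theta'-\Theta$ has at most $2j(k+1)^2$ nonzero entries. By (1) with $\delta=1/n$, half the trace is at most $\beta z$ in absolute value, where $\beta=O((k+1)\sqrt{j\log n/m})$. For large $\kappa$ we have $\beta\le1/16$, so
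$$\beta z\le\tfrac1{16}\min(z^2,z)+4\beta^2\le\psi/2+4\beta^2 .$$
Substitution proves the lemma. ∎

**Proposition 3** *Let $\Sigma\in\mathcal C(n,k,\tau)$, let $\kappa$ be as in Lemma 2, and suppose $\kappa n\log n<\lambda\le m\tau^2/8$. With probability at least $1-1/n$, every maximizer of $\ell(H)-\lambda|H|$ among DAGs with in-degree at most $k$ is equivalent to the target.*

*Proof.* By Lemma 2, a DAG with more edges than $G$ scores below $G$.

Now let $H$ be inequivalent to $G$ with $|H|\le|G|$, and put $e=\max(1,|G|-|H|)$. Some local correlation of $H$ has size at least $\tau$. Adding the corresponding edge $X\to Y$ preserves acyclicity and lowers $\mathrm{KL}$ by at least $\tau^2/2$. The margin condition applies to DAGs of any in-degree, so this step can be taken $e$ times. Thus $\mathrm{KL}(H)\ge e\tau^2/2$, and
$$\mathrm{score}(H)-\mathrm{score}(G)\le-e\,(m\tau^2/4-\lambda)+\kappa n\log n.\tag{2}$$
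The right side is negative. ∎

For fixed $k$ and $\tau$, a suitable penalty therefore succeeds with $O(n\log n)$ observations. BIC succeeds once $\log m$ exceeds a constant times $n\log n$.

## 4 Comparison of the Hybrid Criterion With Decomposable Scores

Throughout this section, $\varepsilon>0$ is a sufficiently small absolute constant and $\tau_0=\varepsilon^3/4$. In Sections 4.1 and 4.2, the constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $n$.

### 4.1 Switches

Let $(a,b^\circ,c^\circ,d)$ be Gaussian with covariance matrix
$$K(u,v,x,y)=\begin{pmatrix}1&u&x&\varepsilon\\ u&1&\varepsilon&y\\ x&\varepsilon&1&v\\ \varepsilon&y&v&1\end{pmatrix}.$$
Let $p,q$ be standard normal, independent of each other and of this vector. A **switch** consists of the six variables $a,b,c,d,p,q$, where
$$b=b^\circ+\varepsilon p,\qquad c=c^\circ+\varepsilon q .$$
We call the cycle $a-b-c-d-a$ its **square**.

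A switch has two **states**. Both contain an edge between $a$ and $d$, in either direction. The other edges are as follows.

| | parents of $b$ | parents of $c$ |
|---|---|---|
| State 0 | $a,d,p$ | $b,d,p,q$ |
| State 1 | $a,c,p,q$ | $a,d,q$ |

Each of these four parent sets, together with its child, omits one of $a,b,c,d$.

Suppose $a\perp\!\!\!\perp c^\circ\mid b^\circ,d$. Successive regression in the order $a,d,b^\circ,c^\circ$ gives four equations with independent errors, and the last equation does not involve $a$. Substituting for $b^\circ$ and $c^\circ$ gives the parent sets of state 0. In the same way, $b^\circ\perp\!\!\!\perp d\mid a,c^\circ$ gives equations for state 1.

Call $K(u,v,t,t)$ **neutral** if $u,v\in[\varepsilon/2,2\varepsilon]$, $|t|\le\varepsilon$, and
$$t\,(1+uv+\varepsilon^2-t^2)=\varepsilon(u+v).\tag{3}$$
When $x=y=t$, each of the two independencies above is equivalent to (3). So both states represent a neutral switch. Note that $t=\varepsilon(u+v)+O(\varepsilon^4)$.

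Let $J=[1.9\,\varepsilon^2,\,2.5\,\varepsilon^2]$. For $t\in J$ and $v\in[\varepsilon/2,2\varepsilon]$, solving (3) for $u$ gives
$$U(t,v)=\frac{t(1+\varepsilon^2-t^2)-\varepsilon v}{\varepsilon-tv}=\frac t\varepsilon-v+O(\varepsilon^3).$$
If $v$ lies between $\varepsilon$ and $U(t,\varepsilon)$, then $K(U(t,v),v,t,t)$ is neutral. Since (3) is symmetric in $u$ and $v$, we have $U(t,U(t,\varepsilon))=\varepsilon$. By continuity there is also a $t^*\in J$ for which $K^*=K(\varepsilon,\varepsilon,t^*,t^*)$ is neutral.

Put $y_0=2.5\,\varepsilon^2$ and $x_0=2\varepsilon^2/(1+y_0)$. Both lie in $J$. The **decisive** matrices are
$$K^0=K(\varepsilon,\varepsilon,x_0,y_0),\qquad K^1=K(\varepsilon,\varepsilon,y_0,x_0).$$
Under $K^0$ we have $a\perp\!\!\!\perp c^\circ\mid b^\circ,d$, so state 0 represents the switch.

The **reflection** $a\leftrightarrow d$, $b\leftrightarrow c$, $p\leftrightarrow q$ maps $K(u,v,x,y)$ to $K(v,u,y,x)$. It exchanges the two states, exchanges $K^0$ and $K^1$, and preserves neutrality.

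### 4.2 Networks of Switches

Let $n\ge14$ and $M=\lfloor n/7\rfloor-1$. Take switches $0,1,\dots,M$, with independent vectors $(a_i,b_i^\circ,c_i^\circ,d_i)$. Switches $1,\dots,M$ have arbitrary neutral matrices. Switch 0 is the **controller**.

The variables $p_1,\dots,p_M,q_0$ are independent standard normal sources. We add nodes $s_1,\dots,s_M$ and the **connecting edges**
$$b_i\to s_i\ \ (1\le i\le M),\qquad s_1\to\dots\to s_M\to p_0,\qquad c_0\to q_1\to\dots\to q_M .$$
Each of $s_1,\dots,s_M,p_0,q_1,\dots,q_M$ equals $\varepsilon$ times the sum of its parents, plus an independent error chosen to make its variance 1.

We use two kinds of controller.

- In a **decisive network**, the controller has matrix $K^0$.
- In a **weighted network**, it has matrix $K^*$, and $c_0$ receives an extra term $\varepsilon q'$ from a new standard normal source $q'$. Then $q'$ is a parent of $c_0$ in both states, and also a parent of $b_0$ in state 1.

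Independent standard normal variables bring the total to $n$.

For each $i$, the variables $p_i$, $q_i$ and the vector $(a_i,b_i^\circ,c_i^\circ,d_i)$ are functions of disjoint sets of independent inputs. So each switch has exactly the marginal distribution of Section 4.1, apart from the stated change to a weighted controller.

Let $G$ consist of the connecting edges and all switches in state 0. For $T\subseteq\{1,\dots,M\}$, let $H_T$ be obtained by moving the controller and the switches in $T$ to state 1.

These graphs are acyclic. List the $a_i$, the $d_i$ and the sources first. For $G$, continue with
$$b_1,\dots,b_M,\ s_1,\dots,s_M,\ p_0,\ b_0,\ c_0,\ q_1,\dots,q_M,\ c_1,\dots,c_M .$$
For $H_T$, continue with $c_0,q_1,\dots,q_M$, then each pair $b_i,c_i$ with $i\ge1$ in the order given by its state, and finally $s_1,\dots,s_M,p_0,b_0$.

The equations for $G$ have independent errors, so $G$ is an I-map. All these graphs have in-degree at most 5, and $G$ has total degree at most 6. In a decisive network $|H_T|=|G|$. In a weighted network $|H_T|=|G|+1$.

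**Lemma 4** *In every decisive or weighted network, the eigenvalues of $\Sigma$ lie in $(1/2,2)$. If a DAG $H$ has $|H|\le|G|$ and $\mathrm{viol}(H)\le\tau_0$, then $H$ equals $G$ up to the directions of the edges $a_i-d_i$. Consequently $\Sigma\in\mathcal C(n,5,\tau_0)$ with target $G$.*

*Proof.* *Step 1: expansion.* Call the connecting edges and the edges $p_i\to b_i$, $q_i\to c_i$ and $q'\to c_0$ (if present) **arrows**. Let $F$ be the undirected graph formed by the arrows and the squares. Its only cycles of length at most 4 are the squares. Let $E$ be its symmetric weight matrix, with weight $\varepsilon$ on each arrow and the relevant entry of $K$ on each square edge.

We have $\Sigma=(I-W)^{-1}\Omega(I-W)^{-\top}$. Here $W$ holds the arrow coefficients, and $\Omega$ is block diagonal with the matrices $K$ and the remaining error variances. Degrees are bounded, so $\Sigma=I+E+O(\varepsilon^2)$ in the maximum row-sum norm.

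This proves the eigenvalue claim. It also gives $\Sigma_{\mathbf{SS}}^{-1}=I+O(\varepsilon)$ in that norm, for every set $\mathbf S$. Hence, for distinct $X,Y\notin\mathbf S$,
$$\mathrm{cov}(X,Y\mid\mathbf S)=\Sigma_{XY}-\sum_{Z\in\mathbf S}E_{XZ}E_{ZY}+O(\varepsilon^3).\tag{4}$$

Let $X-Z-Y$ be a path of $F$ that is not contained in a square. Then $Z$ is the only common neighbor of $X$ and $Y$ in $F$. Expanding $\Sigma$ to second order gives $\Sigma_{XY}=E_{XZ}E_{ZY}+O(\varepsilon^3)$ if the path contains an arrow leaving $Z$. Otherwise $\Sigma_{XY}=O(\varepsilon^3)$.

*Step 2: constraints on $H$.* Let $X,Y$ be nonadjacent in $H$, named so that $X$ is not a descendant of $Y$. Put $\mathbf S=pa_H(Y)$. A common neighbor $Z$ in $H$ lies outside $\mathbf S$ exactly when $X-Z-Y$ is a collider. Since $\mathrm{viol}(H)\le\tau_0$, the left side of (4) is $O(\varepsilon^3)$. Every two-edge path of $F$ has weight product at least $\varepsilon^2/2$. We obtain the following rules.

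- **(R1)** Every edge of $F$ is an adjacency of $H$.
- **(R2)** Let $X-Z-Y$ be a path of $F$ that is not contained in a square, with $X,Y$ nonadjacent in $H$. It is a collider in $H$ exactly when it contains no arrow leaving $Z$.
- **(R3)** A two-edge path in a square can be a collider in $H$ only if its ends are adjacent in $H$.
- **(R4)** In a decisive network, $b_0$ and $d_0$ are adjacent in $H$.

For (R3), the covariance of opposite corners is at least the sum of the two path products, up to $O(\varepsilon^4)$. If one path is a collider, (4) subtracts at most the other product. For (R4), the covariance is $2.5\,\varepsilon^2$ and the sum in (4) is at most $2\varepsilon^2$.

*Step 3: counting.* Call an adjacency **extra** if it is not in $F$. An acyclic orientation of a square has a collider, so by (R3) each square has a diagonal in $H$.

If $b\to c$ in $H$, then $p-b-c$ is not a collider, so $p,c$ are adjacent by (R2). Likewise, $c\to b$ makes $q,b$ adjacent. Thus each switch contains at least two extra adjacencies. The graph $G$ has exactly two per switch and no others. Since $|H|\le|G|$, the same is true of $H$.

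In particular, $p,a$ are nonadjacent, and so are $q,d$. By (R2), every switch has
$$p\to b\leftarrow a,\qquad q\to c\leftarrow d .$$
In a weighted network the same argument gives $q'\to c_0$. By (R3), the diagonal is $b-d$ if $b\to c$, and it is $a-c$ if $c\to b$.

The controller cannot have $c_0\to b_0$. In a decisive network, (R4) would require a second diagonal. In a weighted network, (R2) would make both $q_0$ and $q'$ adjacent to $b_0$. Either case gives three extra adjacencies. So $b_0\to c_0$.

*Step 4: propagation.* Apply (R2) to the paths $a_i-b_i-s_i$ and then $b_i-s_i-s_{i+1}$, where $s_{M+1}=p_0$. Apply it also along $d_0-c_0-q_1-\dots-q_M$. This directs all connecting edges as in $G$. If $c_i\to b_i$ for some $i\ge1$, then $H$ contains the cycle
$$c_i\to b_i\to s_i\to\dots\to p_0\to b_0\to c_0\to\dots\to q_i\to c_i .$$
So every switch has $b\to c$ and the adjacencies of state 0. Acyclicity gives $p\to c$.

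It remains to direct $b-d$. If $b\to d$, then acyclicity gives $a\to d$, and $\mathrm{corr}(p,d\mid a,b)$ is a local correlation of $H$. But
$$\mathrm{cov}(p,d\mid a,b)=-\frac{\varepsilon\,(y-u\varepsilon)}{1+\varepsilon^2-u^2}.$$
Since $y-u\varepsilon\ge\varepsilon^2/2-O(\varepsilon^4)$, this has size at least $\varepsilon^3/3$. The conditional variances of $p$ and $d$ are at most 1, so the correlation exceeds $\tau_0$ in size. Hence $d\to b$.

Finally, $a_i$ and $d_i$ have no parents besides each other. Reversing the edge between them therefore gives an equivalent DAG. ∎

The switches in a network are dependent. The next lemma controls this dependence at every sample size.

**Lemma 5** *For $1\le i\le M$, let $R_i\in[0,1]$ be a function of the data on switch $i$, and let $R=\sum_iR_i$. Then $\mathrm{var}(R)\le2\,\mathbb E R$.*

*Proof.* We use the Gaussian maximal correlation theorem, also known as Gebelein's inequality [9, Ch. 10]. It states that the absolute correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation.

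Taking $m$ independent copies does not change the largest canonical correlation. For switches $i\ne i'$, it is at most twice the sum of the absolute entries of their cross-covariance block. For fixed $i$, these bounds sum to $O(\varepsilon)\le1$. Therefore $\mathrm{var}(R)\le2\sum_i\mathrm{var}(R_i)\le2\,\mathbb ER$. ∎

### 4.3 Scores on a Single Switch

A statistical test can respond to decisive data while almost never responding to neutral data. The next lemma shows that a difference of decomposable scores cannot do this.

**Lemma 6** *For every $\eta>0$ there is a constant $\kappa_\eta$ with the following property. Let $m\ge1$, and let $\Delta$ be a real function of $m$ observations of a switch. Suppose that $\Delta$ is a sum of four measurable terms that omit the columns $a$, $b$, $c$ and $d$, respectively. Put*
$$\Phi(K)=\mathbb E_K\min(|\Delta|,1),\qquad\Phi^*=\sup_{K\text{ neutral}}\Phi(K).$$
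*Then $\Phi(K^0)$ and $\Phi(K^1)$ are at most $\kappa_\eta\, m\,\Phi^*+\eta$.*

*Proof.* Write $\Phi(x,y)$ for $\Phi(K(\varepsilon,\varepsilon,x,y))$. We show that for all $x,x',y\in J$,
$$\Phi(x,y)\le3\,\Phi(x',y)+O_\eta(m)\,\Phi^*+\eta/4.\tag{5}$$
Reflection gives the same inequality for the second argument. Moving the two arguments to $t^*$ in turn yields $\Phi(x,y)\le9\,\Phi(K^*)+O_\eta(m)\Phi^*+\eta$, which proves the lemma.

*Step 1: a coupling.* Let $\theta=\sqrt\varepsilon$, and let $g_1,\dots,g_{10}$ be independent standard normal variables. For $z\in J$ and $u,v\in[\varepsilon/2,2\varepsilon]$, define
$$\begin{aligned}
A&=\theta(g_1+g_4+g_5),& A_z&=\theta(g_1+g_4+g_6)+\tfrac z\theta g_7,\\
C&=\theta(g_2+g_3+g_7)+\tfrac x\theta g_5,& C_z&=\theta(g_2+g_3)+\tfrac z\theta(g_5+g_6),\\
B&=\theta(g_1+g_2+g_8),& B_{z,u}&=\theta(g_2+g_9)+\tfrac u\theta g_1+\tfrac z\theta g_{10},\\
D&=\theta(g_3+g_4+g_{10})+\tfrac y\theta g_8,\quad& D_{z,v}&=\theta g_4+\tfrac v\theta g_3+\tfrac z\theta(g_8+g_9).
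\end{aligned}$$
Each variable has variance $O(\varepsilon)$. Raise its variance to 1 by adding a multiple of a further independent normal variable. We use four such variables, one for each letter, so covariances between different letters do not change.

Any choice of one variable per letter has a covariance matrix of the form $K(\cdot,\cdot,\cdot,\cdot)$. The first argument is $\varepsilon$ for $B$ and $u$ for $B_{z,u}$. The second is $\varepsilon$ for $D$ and $v$ for $D_{z,v}$. The last two arguments are given by
$$\begin{aligned}
&\mathrm{cov}(A,C)=x,&&\mathrm{cov}(A,C_z)=\mathrm{cov}(A_z,C)=\mathrm{cov}(A_{z'},C_z)=z,\\
&\mathrm{cov}(B,D)=y,&&\mathrm{cov}(B,D_{z,v})=\mathrm{cov}(B_{z,u},D)=\mathrm{cov}(B_{z,u},D_{z,v})=z .
\end{aligned}$$

Draw $m$ independent copies of the 14 normal variables, together with independent columns $p,q$. Using a choice $(A',B',C',D')$ as $(a,b^\circ,c^\circ,d)$ produces a sample from a switch. Write $\Delta(A',B',C',D')$ for the value of $\Delta$ on this sample. The columns $p,q$ are shared, so this is a sum of four terms that each omit one argument.

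*Step 2: changing the covariance of $a$ and $c$.* Abbreviate $[A',C']=\Delta(A',B,C',D)$, and define
$$\begin{aligned}
Q(A',A'';C',C'')&=[A',C']-[A',C'']-[A'',C']+[A'',C''],\\
P_z&=[A,C_z]-[A_z,C_z]+[A_z,C].
\end{aligned}$$
We call $Q$ a **box**. Direct expansion gives
$$\begin{aligned}
[A,C]-P_x&=Q(A,A_x;C,C_x),\\
P_z-P_{z'}&=Q(A,A_z;C_z,C_{z'})+Q(A_z,A_{z'};C,C_{z'}).
\end{aligned}$$
Put $h=m^{-1/2}$ and $w=\lceil\sqrt m\,\rceil+1$. Move from $x$ to $x'$ in $w$ equal steps. This expresses $[A,C]$ as $P_{x'}$ plus $2w+1$ boxes. In each box, the four covariances between an $A$-variable and a $C$-variable lie within $h$ of a single $z\in J$. Each of the three terms of $P_{x'}$ is evaluated on a sample with matrix $K(\varepsilon,\varepsilon,x',y)$.

*Step 3: replacing a box by nearly neutral samples.* Fix one of these boxes and its value $z$. Let $Q[B',D']$ be the same box with $B',D'$ in place of $B,D$.

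The terms of $\Delta$ that omit $a$ or $c$ cancel in a box. The two remaining terms omit $d$ and $b$. Hence $Q[B',D']$ is a function of $B'$ plus a function of $D'$.

Let $v_0=U(z,\varepsilon),v_1,\dots,v_w=\varepsilon$ be equally spaced, and put $u_i=U(z,v_i)$. Then $u_0=\varepsilon$. Define
$$B^{(0)}=B,\quad B^{(i)}=B_{z,u_i}\ \ (0<i<w),\qquad D^{(i)}=D_{z,v_i}\ \ (0\le i<w),\quad D^{(w)}=D .$$
Additivity gives the telescoping identity
$$Q[B,D]=Q[B^{(0)},D^{(0)}]+\sum_{i=0}^{w-1}\Big(Q[B^{(i)},D^{(i+1)}]-Q[B^{(i)},D^{(i)}]\Big).$$
Since $w\ge2$, the pair $(B,D)$ does not occur on the right. Every pair that does occur has covariance $z$. So each sample on the right has a matrix within $h$, entrywise, of one of the neutral matrices $K(u_i,v_i,z,z)$.

Combining Steps 2 and 3, $[A,C]-P_{x'}$ is a signed sum of $4(2w+1)^2=O(m)$ values of $\Delta$. Each is taken on a sample whose matrix is within $h$ of a neutral matrix.

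*Step 4: change of measure.* By Chebyshev's inequality, there is an event $\mathcal A$ of probability at least $1-\eta/4$ on which the second-moment matrix of the 14 normal columns is within $O_\eta(h)$ of the identity.

Consider one sample from Step 3, with matrix $K'$ within $h$ of a neutral $K$. Its four columns are combinations of the 14 normal columns with bounded coefficients. On $\mathcal A$, their second-moment matrix $\hat K$ is therefore within $O_\eta(h)$ of $K'$. For such data, the log-likelihood ratio of $K'$ to $K$ is
$$m\,\mathrm{KL}(K'\,\|\,K)+\tfrac m2\,\mathrm{tr}\big((K^{-1}-K'^{-1})(\hat K-K')\big)=O_\eta(mh^2)=O_\eta(1).$$
Thus $\mathbb E[\min(|\Delta|,1)\,\mathbf 1_{\mathcal A}]\le O_\eta(1)\,\Phi^*$ for this sample.

The function $t\mapsto\min(|t|,1)$ is subadditive. Apply it on $\mathcal A$ to our expression for $[A,C]$, and bound it by 1 outside $\mathcal A$. Taking expectations gives (5). ∎

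### 4.4 The Lower Bound for All Decomposable Scores

**Theorem 7** *For every $\delta\in(0,1)$ there is a $\gamma>0$ such that the following holds. Let $1\le m\le\gamma n$, and fix any decomposable score for $n$ variables and $m$ observations. There is a $\Sigma\in\mathcal C(n,5,\tau_0)$ for which, with probability at least $1-\delta$, some DAG that is not an I-map scores at least as high as every DAG equivalent to the target. This DAG has in-degree at most 5 and exactly as many edges as the target.*

*Proof.* For small $\gamma$ we have $n\ge14$ and $M=\Omega(n)$. Choose $M+1$ disjoint groups of six nodes, and label each group as a switch. Let $\Delta_i$ be the sum of the local scores of $b_i$ and $c_i$ in state 1, minus that sum in state 0. It depends only on the data of group $i$, and it has the form required by Lemma 6. In any decisive network built on these groups,
$$\mathrm{score}(H_T)-\mathrm{score}(G)=\Delta_0+\sum_{i\in T}\Delta_i .\tag{6}$$
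This holds for every choice of directions of the edges $a_i-d_i$, provided both graphs use the same choice. By Lemma 4, these choices exhaust the equivalence class of $G$, and no $H_T$ is an I-map. So it suffices to make (6) nonnegative for some $T$ with probability at least $1-\delta$.

Let $r_i$ be the larger of the $(1-\delta/2)$-quantiles of $|\Delta_i|$ under $K^0$ and under $K^1$. Then:

- $\Pr(|\Delta_i|\le r_i)\ge1-\delta/2$ under both decisive matrices.
- $\Pr(|\Delta_i|\ge r_i)\ge\delta/2$ under at least one of them.

Number the groups so that $r=r_0$ is the smallest of the $r_i$. If $r=0$, take any decisive network and $T=\emptyset$.

Suppose $r>0$. Apply Lemma 6 to $\Delta_i/r$ with $\eta=\delta/4$. Since $r_i\ge r$, one decisive matrix has $\Phi\ge\delta/2$. So each group $i\ge1$ has a neutral matrix $K_i$ with
$$\mathbb E_{K_i}\min(|\Delta_i|/r,1)\ge\frac{\delta}{8\kappa_\eta m}.$$
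Either the positive parts or the negative parts of the $\Delta_i$ contribute at least half of the sum of these expectations. Reflecting the labels in all groups negates every $\Delta_i$, preserves every $r_i$, and preserves neutrality. We may therefore assume that the positive parts $\Delta_i^+$ do.

Build the decisive network with controller 0 and neutral matrices $K_i$. The variable
$$R=\sum_{i=1}^M\min(\Delta_i^+/r,1)$$
has mean $\mu\ge M\delta/(16\kappa_\eta m)$. Choosing $\gamma$ small makes $\mu$ as large as we wish. Lemma 5 and Chebyshev's inequality then give
$$\Pr(R\le1)\le2\mu/(\mu-1)^2\le\delta/2 .$$

With probability at least $1-\delta$, both $R>1$ and $\Delta_0\ge-r$ hold. For $T=\{i\ge1:\Delta_i>0\}$, the right side of (6) is then at least $r(R-1)>0$. ∎

### 4.5 Overfitting by BIC

In a weighted network, freeing the neutral switches costs one edge and no population fit. Additional data then help only through the growth of the penalty.

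**Theorem 8** *There are constants $\gamma,\kappa,m_0>0$ and distributions $\Sigma_n\in\mathcal C(n,5,\tau_0)$ with the following properties. Each holds with probability tending to 1 as $n\to\infty$, uniformly in the stated range of $m$.*

1. *For $m\ge m_0$, some DAG with in-degree at most 5 and $|G|+1$ edges has log-likelihood at least $\ell(G)+\gamma n$. Hence no penalty $\lambda<\gamma n$ selects the target. In particular, BIC fails for $m_0\le m<e^{2\gamma n}$.*
2. *For $\kappa n\log n\le m<e^{2\gamma n}$, every BIC maximizer among DAGs with in-degree at most 5 has more edges than $G$. It differs from $G$ in $\Omega(n/\log n)$ parent sets.*

*Proof.* Take the weighted network in which every switch has matrix $K^*$. Let $\Delta_i$ be the log-likelihood of state 1 minus that of state 0 for switch $i$. Put
$$\Lambda(X,Y\mid\mathbf S)=-m\log\big(1-\widehat{\mathrm{corr}}(X,Y\mid\mathbf S)^2\big).$$
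For $i\ge1$, compare each state with the unrestricted regression of $(b,c)$ on $(a,d,p,q)$. This gives
$$2\Delta_i=\Lambda(b,q\mid a,d,p)+\Lambda(c,a\mid b,d,p,q)-\Lambda(c,p\mid a,d,q)-\Lambda(b,d\mid a,c,p,q).$$

All four population correlations vanish. At the identity matrix, their gradients are four distinct coordinate vectors. The gradients thus remain linearly independent for small $\varepsilon$. By the central limit theorem and the delta method, $2\Delta_i$ converges in distribution to $\zeta_1^2+\zeta_2^2-\zeta_3^2-\zeta_4^2$ for a nonsingular Gaussian vector $\zeta$.

The law of $\Delta_i$ depends on neither $i$ nor $n$. Hence there are constants $\alpha,m_0>0$ such that $\Pr(\Delta_i\ge1)\ge\alpha$ for all $m\ge m_0$. By Lemma 5, with probability $1-O(1/M)$ at least $\alpha M/2$ switches have $\Delta_i\ge1$.

For the controller, $-2\Delta_0$ is at most the likelihood-ratio statistic of state 1 against the unrestricted regression. State 1 is a correct model, so this statistic converges in distribution as $m\to\infty$. Its law does not depend on $n$. Thus $\Delta_0\ge-\alpha M/4$ with probability tending to 1, uniformly in $m\ge m_0$.

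Taking $T=\{i\ge1:\Delta_i\ge1\}$ gives $\ell(H_T)-\ell(G)\ge\alpha M/4$. This proves part 1.

For part 2, choose $\kappa$ so large that Lemma 2 applies and the right side of (2) is negative for $\lambda=\frac12\log m$. Then no DAG in the search space with at most $|G|$ edges scores above $G$. By part 1, a maximizer $H$ scores above $G$, so $|H|\ge|G|+1$. It also scores at least as high as $H_T$, so $\ell(H)-\ell(G)\ge\gamma n$. Lemma 2 now gives $j(H)=\Omega(n/\log n)$. ∎

Part 1 also applies to every penalty $\lambda=O(\log m+\log n)$. Such a penalty stays below $\gamma n$ until $m$ is exponential in $n$.

### 4.6 The Role of Faithfulness

In our networks, $p_i$ and $c_i$ are adjacent in $G$ but marginally independent. A method that deletes an edge whenever it finds an independence therefore misses the target. The hybrid criterion is unaffected, because it draws no conclusion from that independence. The ties between states are structural: they arise because the errors in a switch form a Markov field on a four-cycle, as in the chain graph models of [1].

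Exact unfaithfulness is not needed for the lower bounds.

**Corollary 9** *The distribution in Theorem 7 can be chosen faithful to its target. The same holds for Theorem 8 restricted to $m<e^{2\gamma n}$.*

*Proof.* The faithful parameter values of a Gaussian net with graph $G$ are dense [16, Ch. 3]. Lemma 4 gives finitely many strict inequalities on eigenvalues and on the quantities $\mathrm{viol}(H)$. A sufficiently small change of parameters therefore stays in $\mathcal C(n,5,\tau_0)$ with the same target.

For fixed $n$, only finitely many sample sizes are involved. The change in total variation of the law of the data can be made arbitrarily small for all of them. Apply Theorem 7 with $\delta/2$ and allow a change of $\delta/2$. For Theorem 8, allow a change of $1/n$. ∎

The perturbed distributions have very small nonzero partial correlations. Our bounds thus do not conflict with results that assume strong faithfulness [10, 12].

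## 5 Conclusion and Future Work

For well-conditioned Gaussian nets with bounded in-degree and constant margin, dependency tests followed by edge minimization recover the target from logarithmically many observations. In the worst case over the same class, every decomposable score needs linearly many, and BIC needs exponentially many. A sum of local scores lets many small chance gains outweigh one real defect, whereas a single rejected test excludes the defective graph. This justifies the order of priorities proposed in [15].

The results concern selection criteria under exact optimization. They give no fast search procedure, and they do not explain the overfitting seen on the small random networks in [15]. We have not optimized the constants. Theorem 7 does not cover methods that use data outside a node and its parents to set that node's score or to restrict the search.

Two questions remain. One is to close the logarithmic gaps between Proposition 3 and Theorems 7 and 8. The other is whether the same separation holds for discrete variables.
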